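# Minimax Regret and Canonical Sequential Wald Tests for Adaptive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Group sequential boundaries rest on a Brownian limit for the Wald statistic in information time. Yang, Yan and Jiang (2026) obtained such a limit, at each fixed instance, for an urn bandit process whose worst-case regret is at least of order $n/\log n$. We determine how far the regret can be reduced when the canonical joint distribution must hold uniformly over instances. We consider horizon-free designs with a fixed number of arms and i.i.d. rewards with bounded third moments and variances bounded below.

Regret $O(\sqrt n)$ is compatible with the canonical distribution for a family of linear contrasts if and only if the family consists of single arm means and differences over disjoint pairs of arms. Thus one A/B comparison costs nothing in the order of regret. Two comparisons with a shared control, a comparison with a control average, and a weighted objective each rule out the minimax rate. The lower bound uses only Bernoulli rewards and the marginal normality of single looks. It is sharp in order: for any $\omega_n\to\infty$, one design serves all contrasts with regret $O(\omega_n\sqrt n)$.

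## 1 Introduction

An adaptive experiment has two purposes. It should give most subjects a good treatment, and it should support a test that can stop early. Multi-armed bandit theory measures the first by regret, whose best worst-case order after $n$ observations is $\sqrt n$ (Auer et al., 2002). Group sequential theory serves the second by scheduling looks according to observed information and computing boundaries from a canonical joint distribution (Lan and DeMets, 1983; Jennison and Turnbull, 2000).

For two normal populations, Robbins and Siegmund (1974) found that translation invariant allocation leaves the two-sample statistic exactly Brownian in information time. Jennison and Turnbull (2001) carried this over to group sequential designs. More recently, van den Akker, Werker and Zhou (2025) used translation invariance for two-sample tests after a bandit experiment.

Another line of work derives normal limits from the concentration of sample sizes. This succeeds for UCB (Khamaru and Zhang, 2024) but fails for the MOSS family (Praharaj and Khamaru, 2025). Chen and Lu (2026) proved that regret $O(\sqrt n)$ forces sample sizes to fluctuate on the scale $n$. Their theorem closes this route to normality. It does not decide the law of a statistic monitored on the information clock, where concentration is unnecessary.

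Yang, Yan and Jiang (2026), cited below as YYJ, proposed the Urn Bandit (UNB) process. They proved a Brownian limit for general functionals of the means, and their Algorithm 2 triggers looks by observed information. Their linear hypotheses have the form
$$H_0:\ \beta^\top\mu\in\mathcal K_0\quad\text{versus}\quad H_1:\ \beta^\top\mu\notin\mathcal K_0 .$$
We ask for which families of vectors $\beta$ this method of monitoring can be retained at the minimax regret rate. Under the reward assumptions of Section 2, our contributions are as follows.

(i) We classify all families of linear contrasts that admit a horizon-free design with regret $O(\sqrt n)$ and a uniformly canonical Wald statistic. They are exactly the families of single arms and disjoint pairwise differences.

(ii) For every other family, we prove that regret at most $C\sqrt n$ forces an error in the normal approximation that stays bounded away from zero. No structure, such as symmetry or an index form, is imposed on the design.

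(iii) We construct designs attaining both sides of the classification. They require only third moments, as UNB does.

Table 1 places these results among earlier work. Section 2 defines the problem, Section 3 states the classification and the lower bound, and Section 4 gives the designs. Section 5 discusses the limits of the results. All proofs are in the appendices.

**Table 1.** Results on regret and the Wald statistic under adaptive allocation.

| | Rewards | Wald statistic | Worst-case regret |
|---|---|---|---|
| Robbins and Siegmund (1974) | normal, two arms | exactly Brownian | no minimax claim |
| YYJ | third moments, drift, dependence | Brownian limit at each instance | at least of order $n/\log n$ (Remark 1) |
| Chen and Lu (2026) | sub-Gaussian | law not determined | $O(\sqrt n)$ forces variable sample sizes |
| This paper | third moments, i.i.d. | uniformly canonical | $O(\sqrt n)$ exactly for matching families |

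## 2 Bandit Designs and Test Problem

### 2.1 Designs and regret

Fix $d\ge2$. Arm $k\in[1:d]$ yields i.i.d. rewards $\xi_{k,1},\xi_{k,2},\dots$ with mean $\mu_k$ and variance $\sigma_k^2$, independently of the other arms.

**Assumption 1.** For fixed constants $0<\sigma_0^2\le3/16$ and $B\ge1$, every arm satisfies $\mu_k\in[0,1]$, $\sigma_k^2\ge\sigma_0^2$ and $\mathbb E|\xi_{k,1}|^3\le B$.

An *instance* is a vector of reward laws satisfying Assumption 1. Bernoulli laws with means in $[1/4,3/4]$ are included.

A *design* is a possibly randomized rule that selects one arm at each stage from the past observations. It is not given a horizon. Let $S_{nk}$ count the draws of arm $k$ by stage $n$, and put
$$\mu^*=\max_k\mu_k,\qquad \Delta_k=\mu^*-\mu_k,\qquad \mathrm{Reg}_n=\sum_k\Delta_k\,\mathbb ES_{nk}.$$

**Remark 1.** Consider UNB with one draw per stage, so that arm $k$ is drawn with probability proportional to its cumulative return $R_{tk}$. Fix the initial returns. Give arm 1 Bernoulli mean $3/4$ and the other arms mean $3/4-\delta$, with $\delta\le1/4$. The probability $Y_t$ of drawing an inferior arm satisfies
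$$\mathbb E(Y_{t+1}-Y_t\mid\mathcal F_t)=-\frac{\delta Y_t(1-Y_t)}{\|\mathbf R_t\|_1+1}.$$
Comparison with a $\mathrm{Binomial}(t,1/2)$ variable gives $\mathbb E(\|\mathbf R_t\|_1+1)^{-1}\le2/(t+1)$. Taking $\delta=Y_0/(1+\log n)$ for large $n$ yields $\mathbb EY_t\ge Y_0/2$ for $t\le n$. Hence $\mathrm{Reg}_n\ge Y_0^2n/(2+2\log n)$.

### 2.2 Contrasts and the information clock

We call any $\beta\in\mathbb R^d\setminus\{0\}$ a contrast and write $\mathcal T$ for its support. Let $\hat\mu_{k,n}$ be the sample mean of arm $k$. Let $\hat\sigma^2_{k,n}$ be the larger of its sample variance and $\sigma_0^2$. The observed information and the time of the look at level $x$ are
$$I_n=\Big(\sum_{k\in\mathcal T}\frac{\beta_k^2\hat\sigma_{k,n}^2}{S_{nk}}\Big)^{-1},\qquad \tau_\beta(x)=\inf\{n:I_n\ge x\},$$
with $I_n=0$ until every arm in $\mathcal T$ has been drawn. The centered Wald statistic is
$$\Psi_\beta(x)=\sqrt{I_\tau}\;\beta^\top(\hat\mu_\tau-\mu),\qquad \tau=\tau_\beta(x).$$

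**Definition 1.** A design is *canonical for $\beta$* if its looks occur almost surely and the following holds. For all $0<t_1<\dots<t_J$, along every sequence of levels $m\to\infty$ and instances depending on $m$,
$$(\Psi_\beta(mt_1),\dots,\Psi_\beta(mt_J))\xrightarrow{\rm d}\Big(\frac{\mathbb W(t_1)}{\sqrt{t_1}},\dots,\frac{\mathbb W(t_J)}{\sqrt{t_J}}\Big),\tag{1}$$
where $\mathbb W$ is a standard Brownian motion.

This is the limit law in Corollary 4.4 of YYJ, required uniformly. Uniformity is relevant because information planning takes the target information proportional to the inverse squared effect size. The gaps of interest at level $m$ are therefore of order $m^{-1/2}$.

**Definition 2.** A family $\mathcal B$ of contrasts is a *matching family* if each member is a multiple of some $\mathbf e_k$ or some $\mathbf e_i-\mathbf e_j$, and any two pairs $\{i,j\}$ that occur are equal or disjoint.

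## 3 Asymptotic Theory and Lower Bound

### 3.1 Classification of contrasts

**Theorem 3.1.** *Under Assumption 1, the following are equivalent for a family $\mathcal B$ of contrasts.*

*(a) Some design is canonical for every $\beta\in\mathcal B$ and has $\mathrm{Reg}_n=O(\sqrt n)$ uniformly over instances.*

*(b) $\mathcal B$ is a matching family.*

The theorem settles each linear testing problem listed by YYJ.

- *A/B testing.* The contrast $\mathbf e_1-\mathbf e_2$ is compatible with regret $O(\sqrt n)$, even when further arms are present.
- *Benchmarking against a threshold.* All contrasts $\mathbf e_k$ can be added at no cost.
- *Comparison with a control average.* The contrast $(1,-\frac12,-\frac12)$ is incompatible with that rate.
- *Weighted objectives.* So is every $\beta$ with at least two nonzero entries, unless it is a multiple of a pairwise difference.

A further consequence concerns a shared control. Each of $\mathbf e_2-\mathbf e_1$ and $\mathbf e_3-\mathbf e_1$ is attainable alone, but no design with regret $O(\sqrt n)$ is canonical for both. This holds although only the separate laws of the two statistics are constrained.

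### 3.2 The lower bound

The necessity of (b) follows from a stronger statement. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.2.** *Suppose that $\mathcal B$ is not a matching family, and let $C_0>0$. There are $\varepsilon>0$ and $A<\infty$, depending only on $\mathcal B,C_0,d$ and $\sigma_0$, with the following property. Let a design satisfy*
$$\mathrm{Reg}_n\le C_0\sqrt n\quad\text{for all $n$ and all Bernoulli instances with means in }[1/4,3/4].\tag{2}$$
*Then for every $m\ge A$ there are $\beta\in\mathcal B$, a level $x\in[m/A,Am]$, and a Bernoulli instance with all $\mu_k\in(1/4,3/4)$ and $|\mu_k-1/2|\le A/\sqrt m$, such that*
$$\sup_z\big|\mathbb P\{\Psi_\beta(x)\le z\}-\Phi(z)\big|\ge\varepsilon .$$

The looks in this theorem occur almost surely. If an arm were drawn at most $s$ times with positive probability, the same would hold after raising its mean to $3/4$. The regret would then be linear.

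### 3.3 What normality forces on the allocation

Let $\mathbb P_{m,\theta}$ denote Bernoulli rewards with means $\mu_k=\frac12+\theta_k/(2\sqrt m)$, where $\theta\in\mathbb R^d$. Suppose Theorem 3.2 fails. Taking $\varepsilon=1/j$ and $A=j$ gives a sequence $m\to\infty$, and for each $m$ a design satisfying (2), such that
$$\Psi_\beta(\lambda m)\xrightarrow{\rm d}\mathcal N(0,1)\quad\text{under }\mathbb P_{m,\theta},\quad\text{for all }\theta\in\mathbb R^d,\ \lambda>0,\ \beta\in\mathcal B.\tag{3}$$
Since $\tau_{c\beta}(x)=\tau_\beta(c^2x)$, property (3) extends to nonzero multiples of members of $\mathcal B$.

Fix such a multiple $\beta$ and put $\tau=\tau_\beta(4m)$. Define
$$a_k=\frac{\beta_km}{S_{\tau k}}\ \ (k\in\mathcal T),\qquad a_k=0\ \ (k\notin\mathcal T),\qquad D=2\sqrt m\,\beta^\top(\hat\mu_\tau-\mu).$$
Asymptotically, $\beta_ka_k$ is the share of arm $k$ in the variance of the estimator.

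**Lemma 3.3.** *Suppose that (2) and (3) hold. Every subsequence has a further subsequence along which*
$$d\theta\,\mathbb P_{m,\theta}\{(a,D)\in\cdot\}\ \to\ d\theta\,Q_\theta(\cdot)$$
*weakly over bounded sets of $\theta$. For almost every $\theta$, $Q_\theta$ is a probability measure under which $\beta^\top a=1$ and $\beta_ka_k\ge0$. Writing $\langle\cdot\rangle$ for expectation under $Q_\theta$, we have*
$$\int\big\langle(a\cdot\nabla)^r\varphi(\theta)\big\rangle\,d\theta=0\qquad\text{for all } r\ge1,\ \varphi\in C_c^\infty(\mathbb R^d).\tag{4}$$

The proof integrates by parts in the parameter, a device from Woodroofe's (1989) very weak expansions. For two-arm contrasts, (4) gives a converse to the Robbins–Siegmund phenomenon.

**Corollary 3.4.** *In Lemma 3.3, let $\mathcal T=\{i,j\}$, $w=\beta_ia_i$ and $v=\mathbf e_i/\beta_i-\mathbf e_j/\beta_j$. For every real $c$ and almost every $\theta$, the law of $w$ is the same under $Q_\theta$ and $Q_{\theta+cv}$.*

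Three arguments turn these facts into Theorem 3.2.

- If $\beta$ involves two arms and is not a difference, translation along $v$ reverses their ranking without changing the allocation.
- If $\beta$ involves at least three arms, a test function that is convex except near ties for the best arm contradicts (4) with $r=2$.
- If two differences share an arm, the two other arms can overtake each other repeatedly. The leader's sample size doubles each time, while the total movement of the means stays bounded. The shared arm is eventually starved.

The last argument is related to that of Gore and Kalyanakrishnan (2026). They embed one bandit instance in another to rule out polylogarithmic regret for indices that use only an arm's own history. Here the design is arbitrary, and the invariance is deduced from the law of the test statistic.

## 4 Sequential Tests under Quota Designs

### 4.1 The allocation rule

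Partition the arms into *blocks* of size one or two. A singleton block always draws its only arm. A pair of arms, written as 1 and 2, follows a rule based on the lead
$$G_s=\sum_{i\le s}(\xi_{1,i}-\xi_{2,i}).$$
Write $G^+$ and $G^-$ for positive and negative parts.

> **Algorithm 1** (blocks, and a bonus function $f$).
>
> *Within a pair.* Draw each arm once. At level $\ell=0,1,2,\dots$, draw arm 1 until it has at least $2^{\ell+1}+(G_{2^\ell}^+)^2$ observations. Then draw arm 2 until it has at least $2^{\ell+1}+(G_{2^\ell}^-)^2$ observations.
>
> *Between blocks.* Let each block make one draw. At each later stage $t$, the block with the largest index
> $$\frac{\text{total reward of the block}+f(t)}{\text{number of draws of the block}}$$
> makes its next draw. Ties are broken by label.

An arm's quota thus grows with the square of its lead. The second step affects when a pair moves, but not the order of its draws. Bonuses inversely proportional to the sample size were used by Simchi-Levi, Zheng and Zhu (2022).

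### 4.2 Regret and canonical joint distribution

**Theorem 4.1.** *Suppose that Assumption 1 holds and take $f(t)=\sqrt t$. Algorithm 1 has $\mathrm{Reg}_n\le C\sqrt n$ for all $n$, where $C$ depends only on $B$ and $d$. It is canonical for every $\mathbf e_k$, and for $\mathbf e_i-\mathbf e_j$ whenever $\{i,j\}$ is a block.*

Definition 1 is unaffected by rescaling $\beta$. Theorems 3.2 and 4.1 therefore prove Theorem 3.1. The next result shows that the lower bound cannot be raised by any prescribed unbounded factor.

**Theorem 4.2.** *Suppose that Assumption 1 holds. Let $\omega:[1,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded, with $\omega(t)t^{-1/4}$ nonincreasing. With singleton blocks and $f(t)=\omega(t)\sqrt t$, Algorithm 1 has $\mathrm{Reg}_n\le C\omega(n)\sqrt n$, where $C$ depends only on $B$ and $d$. It is canonical for every $\beta\ne0$.*

Every sequence tending to infinity eventually dominates such an $\omega$. The proof follows the familiar route through concentration of sample sizes, as in Khamaru and Zhang (2024) and Chen and Lu (2026).

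## 5 Discussion

For i.i.d. rewards, the worst-case regret of UNB can be reduced to $O(\sqrt n)$ while keeping canonical monitoring of thresholds and of disjoint A/B comparisons. For all other families of linear contrasts, it can be brought arbitrarily close to that order but cannot reach it.

The lower bound concerns the unadjusted Wald statistic, centered at the true contrast, at gaps of order $m^{-1/2}$. It does not exclude convergence at each fixed instance, calibration only at $\beta^\top\mu=0$, or conservative or reweighted tests. The constant $\varepsilon$ is obtained by compactness, and its dependence on $C_0$ is open. Our designs improve on UNB in the worst case, not necessarily at each instance. We have not treated drifting means or simultaneous draws of correlated arms.

## Appendix A. Technical results

**Lemma A.1.** *Let $m\to\infty$, with designs and reward laws that may depend on $m$. Suppose that third moments are uniformly bounded, variances are at least $\sigma_0^2$, and each arm is almost surely drawn infinitely often. Put $V_n=\sum_{k\in\mathcal T}\beta_k^2\sigma_k^2/S_{nk}$.*

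*(a) At $\tau=\tau_\beta(mt)$, we have $S_{\tau k}\ge\beta_k^2\sigma_0^2mt$. Moreover, $mtV_\tau\to1$ and $I_\tau/(mt)\to1$ in probability.*

*(b) If $S_{\tau_\beta(mt_j),k}/m$ tends in probability to a constant $s_{kj}\in(0,\infty]$ for all $k\in\mathcal T$ and $j\le J$, then (1) holds.*

*Proof.* The bound on $S_{\tau k}$ follows from the variance floor. Squared rewards are uniformly integrable, so the uniform strong law gives $I_nV_n\to1$ at both $n=\tau$ and $n=\tau-1$. Since $V_{\tau-1}/V_\tau\to1$ and $I_{\tau-1}<mt\le I_\tau$, part (a) follows.

For (b), pass to a subsequence with $\sigma_k\to\bar\sigma_k$. By Donsker's theorem for triangular arrays, the errors $\sqrt m(\hat\mu_k-\mu_k)$ at the looks converge jointly to $\bar\sigma_kW_k(s_{kj})/s_{kj}$, with independent Brownian motions $W_k$. If $s_{kj}=\infty$ the limit is zero, by Doob's inequality for the reverse martingale of sample means. For $i\le j$, the limiting covariance of the two contrasts is $\sum_k\beta_k^2\bar\sigma_k^2/s_{kj}$, which equals $1/t_j$ by (a). This proves (1). ∎

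For $k\ne l$, let $E_{kl}(x,y)$ be the event that arm $l$ receives its $\lceil ym\rceil$th draw before arm $k$ receives its $\lceil xm\rceil$th. Put $\Gamma_k=\max_i\theta_i-\theta_k$.

**Lemma A.2.** *Suppose that the designs satisfy (2), and fix $\theta$.*

*(a) If $\Gamma_i\ge\delta>0$ for every $i\ne k$, then*
$$\limsup_m\mathbb P_{m,\theta}(E_{kl}(x,y))\le\frac{2C_0\sqrt{x+y}}{\delta y}.$$

*(b) If $H=y(1+\Gamma_l)\ge2x$, then*
$$\limsup_m\mathbb P_{m,\theta}(E_{kl}(x,y))\le e^{x(1+\Gamma_k)^2/2}\big(6C_0/\sqrt H\big)^{1/2}.$$

*Proof.* Condition (2) gives $\sum_i\Gamma_i\mathbb ES_{ni}\le2C_0\sqrt{nm}$. On the event in (a), arms other than $k$ have received at least $ym$ draws by stage $\lceil xm\rceil+\lceil ym\rceil$. Markov's inequality proves (a).

For (b) we use a change of measure, as in Lai and Robbins (1985). Obtain $\theta'$ from $\theta$ by raising coordinate $k$ to $1+\max_i\theta_i$. On $E_{kl}(x,y)$, at stage $n=\lceil Hm\rceil$ either $S_{nl}\ge ym$ or $S_{nk}<xm$. Under $\theta'$, these events have limiting upper probabilities at most $2C_0/\sqrt H$ and $4C_0/\sqrt H$.

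The event $E_{kl}(x,y)$ depends on arm $k$ only through its first $\lceil xm\rceil$ rewards. Their likelihood ratio has second moment tending to $e^{x(1+\Gamma_k)^2}$ under $\theta'$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.3.** *Under Assumption 1, let $\Delta=\mu_1-\mu_2>0$ and $M=\sup_{s\ge0}(s\Delta/2-G_s)$. Then $\mathbb EM^2\le C/\Delta^2$, where $C$ depends only on $B$.*

*Proof.* We use Kingman's (1962) moment argument. Let $M_n$ be the maximum over $s\le n$, and let $Y$ be an independent increment of the walk, so $\mathbb EY=-\Delta/2$. Then $M_{n+1}$ has the law of $(M_n+Y)^+$. For $u\ge0$,
$$((u+y)^+)^3\le u^3+3u^2y+3uy^2+|y|^3 .$$
Since $\mathbb EM_n^3$ is finite and nondecreasing,
$$\tfrac32\Delta\,\mathbb EM_n^2\le3(\mathbb EM_n^2)^{1/2}\,\mathbb EY^2+\mathbb E|Y|^3 .$$
Solve this quadratic inequality, using $\Delta\le1$, and let $n\to\infty$. ∎

## Appendix B. Proofs for Section 3

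### B.1 Proof of Lemma 3.3

By Lemma A.1, $a$ is bounded, $\beta^\top a\to1$ in probability, and $D$ is asymptotically standard normal for each $\theta$. Tightness over bounded sets of $\theta$ gives a subsequential limit $d\theta\,Q_\theta$. Its $D$-marginal is $\mathcal N(0,1)$ for almost every $\theta$, and it has the stated support.

Fix a history ending at $\tau$, and let $L(\theta)$ be its probability. Put $\kappa_k=1-\theta_k^2/m$. The design contributes a factor free of $\theta$, so for $k\in\mathcal T$,
$$\kappa_ka_k\,\partial_k\log L=2\sqrt m\,\beta_k(\hat\mu_{k,\tau}-\mu_k),\qquad\partial_kD=-\beta_k .$$
Take a polynomial $g$, and take $\psi\in C_c^\infty(\mathbb R)$ and $\varphi\in C_c^\infty(\mathbb R^d)$. The function
$$\sum_k\partial_k\{\kappa_ka_kg(a)\psi(D)\varphi L\}$$
has integral zero in $\theta$. For fixed $m$, all factors multiplying $L$ in its expansion are bounded. We may therefore sum over histories to obtain
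$$\int\mathbb E_{m,\theta}\,g(a)\Big[\psi(D)\sum_ka_k\partial_k(\kappa_k\varphi)+\varphi\Big\{D\psi(D)-\psi'(D)\sum_k\kappa_k\beta_ka_k\Big\}\Big]d\theta=0 .$$
In the limit this becomes the distributional identity
$$\sum_k\partial_k\langle a_kg(a)\psi(D)\rangle=\langle g(a)\{D\psi(D)-\psi'(D)\}\rangle .$$

Because $D$ is standard normal under $Q_\theta$ and $a$ is bounded, truncation extends the identity to polynomials $\psi$. The Hermite polynomials satisfy $H_0=1$ and $H_{r+1}(x)=xH_r(x)-H_r'(x)$. Applying the identity $r$ times gives
$$\sum_{k_1,\dots,k_r}\partial_{k_1}\cdots\partial_{k_r}\langle a_{k_1}\cdots a_{k_r}\rangle=\langle H_r(D)\rangle=0,$$
which is (4). ∎

### B.2 Proof of Corollary 3.4

Here $a=\mathbf e_j/\beta_j+wv$ with $0\le w\le1$. Equation (4) reads
$$\sum_{p=0}^r\binom rp\beta_j^{p-r}\,\partial_j^{r-p}\partial_v^p\langle w^p\rangle=0 .$$
We show by induction that $\partial_v\langle w^r\rangle=0$. The term $p=0$ vanishes, and the terms $1\le p<r$ vanish by the induction hypothesis. Thus $\partial_v^r\langle w^r\rangle=0$.

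After mollification, $\langle w^r\rangle$ is a bounded polynomial on each line parallel to $v$, and hence is constant there. This completes the induction. Moments determine a law on $[0,1]$. ∎

### B.3 Proof of Theorem 3.2

Assume (2) and (3). Since $\mathcal B$ is not a matching family, one of the three cases below applies.

For the first two cases, fix a limit $Q$ from Lemma 3.3. For $K>L\ge0$, let $\eta(L,K)$ be the essential supremum of $\langle a_k^2\rangle$ over those $k\in\mathcal T$ and $\theta$ for which $\Gamma_k\le L$ and $\max_{l\in\mathcal T}\Gamma_l\ge K$. We claim that
$$\eta(L,K)\to0\quad\text{as }K\to\infty,\text{ for each fixed }L.\tag{5}$$
Indeed, for $u>0$ and distinct $k,l\in\mathcal T$, Lemma A.1(a) gives
$$\{\beta_ka_k>u\}\subseteq E_{kl}(\beta_k^2/u,\ 4\beta_l^2\sigma_0^2).$$
By the portmanteau theorem and Fatou's lemma, the bound in Lemma A.2(b) applies to $Q_\theta\{\beta_ka_k>u\}$ for almost every $\theta$. Let $K\to\infty$ and then $u\to0$ to obtain (5).

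**Case 1: some $\beta\in\mathcal B$ has support $\{i,j\}$ and $\beta_i+\beta_j\ne0$.**

The vector $v$ of Corollary 3.4 has $v_i\ne v_j$. Choose a small cube on which $\theta_i-\theta_j\ge K$, and a translate along $v$ on which $\theta_j-\theta_i\ge K$. Place the other coordinates below $\theta_i$ and $\theta_j$ on both cubes.

On the first cube $\langle w\rangle\le|\beta_i|\eta(0,K)^{1/2}$. On the second, $\langle1-w\rangle\le|\beta_j|\eta(0,K)^{1/2}$. For large $K$, this contradicts Corollary 3.4.

**Case 2: some $\beta\in\mathcal B$ has support of size $q\ge3$.**

Relabel so that $\mathcal T=[1:q]$, and put
$$U=\log\sum_{k\le q}e^{\theta_k},\qquad p_k=e^{\theta_k-U},\qquad\bar a=\sum_{k\le q}p_ka_k .$$
Let $c=1/(2\|\beta\|_\infty)$. For each of the positive vectors $\gamma=\mathbf 1$ and $\gamma=\mathbf 1+c\beta$, define
$$F_\gamma=\sum_{k\le q}\gamma_k(U-\theta_k).$$
This function depends only on $z=(\theta_k-\theta_1)_{k=2}^q$. It satisfies $c_1|z|\le F_\gamma\le c_2(1+|z|)$ for positive constants $c_1,c_2$. With $\partial_a=a\cdot\nabla$,
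$$\partial_aF_\gamma=\sum_{k\le q}\gamma_k(\bar a-a_k),\qquad\partial_a^2F_\gamma=\Big(\sum_{k\le q}\gamma_k\Big)\sum_{i<j\le q}p_ip_j(a_i-a_j)^2 .$$

Let $K$ be a large integer and $\chi$ a fixed smooth probability density supported in $[-1,1]$. Let $\rho$ be a smooth, compactly supported probability density for $(\theta_{q+1},\dots,\theta_d)$, with all coordinates below $-K^2$ on its support. Omit $\rho$ if $q=d$. Set
$$\varphi=e^{-F_\gamma/K}\,K^{-2}\chi(\theta_1/K^2)\,\rho .$$
On the support of $\varphi$, a best arm lies in $\mathcal T$. Since $\varphi$ and its derivatives are integrable and $a$ is bounded, (4) applies to $\varphi$ by truncation.

Write $[h](z)$ for the average of $\langle h\rangle$ against $K^{-2}\chi(\theta_1/K^2)\rho$, with $z$ held fixed. Multiplying (4) for $r=2$ by $K^{3-q}$ gives
$$K^{1-q}\int e^{-F_\gamma/K}\big[(\partial_aF_\gamma)^2\big]dz=K^{2-q}\int e^{-F_\gamma/K}\big[\partial_a^2F_\gamma\big]dz+O(K^{-1}).\tag{6}$$
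The remainder collects the terms containing derivatives of $\chi$.

*The right side tends to zero.* For the term indexed by $i<j$, use coordinates $s=\theta_i-\theta_j$ and $Ky_l=\theta_l-\theta_i$ for $l\in\mathcal T\setminus\{i,j\}$. The Jacobian cancels $K^{2-q}$. Since $p_ip_j\le e^{-\Gamma_i-\Gamma_j}\le e^{-|s|}$, the integrand is dominated by $Ce^{-|s|-c_3|y|}$ for constants $C,c_3>0$.

If some $y_l>0$, then $p_ip_j\to0$. If all $y_l<0$, then $\Gamma_i,\Gamma_j\le|s|$, while another arm has gap of order $K$. Such an arm exists because $q\ge3$. By (5), $[(a_i-a_j)^2]\to0$. Dominated convergence proves the claim.

*The two left sides cannot both tend to zero.* Put $z=Ky$. For almost every $y$, every arm of $\mathcal T$ except the best has gap of order $K$. Its weight $p_k$ therefore tends to zero, while (5) applies to the best arm. Hence $[\bar a^2]\le\sum_kp_k[a_k^2]\to0$. Moreover, $\beta^\top a=1$ gives
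$$(\partial_aF_{\mathbf 1})^2+(\partial_aF_{\mathbf 1+c\beta})^2\ge\frac{c^2}2\Big(1-\bar a\sum_k\beta_k\Big)^2 .$$
Both exponential weights are at least $e^{-c_2(1+|y|)}$. By Fatou's lemma, the sum of the two left sides of (6) has a positive lower limit. This is a contradiction.

**Case 3: $\mathcal B$ contains multiples of $\mathbf e_2-\mathbf e_1$ and $\mathbf e_3-\mathbf e_1$, after relabeling.**

For a smooth, compactly supported probability density $\rho$ on $\mathbb R^d$, write
$$\bar{\mathbb P}_\theta=\int\rho(z)\,\mathbb P_{m,\theta+z}\,dz .$$

*Step 1: transfer along a pair.* Let $k\in\{2,3\}$, $x'<x$, $y'>y$ and $h\in\mathbb R$. We claim that
$$\bar{\mathbb P}_{\theta+h(\mathbf e_1+\mathbf e_k)}(E_{k1}(x',y'))\le\bar{\mathbb P}_\theta(E_{k1}(x,y))+o(1).\tag{7}$$
Choose $x''\in(x',x)$ and $y''\in(y,y')$. Take $\beta=c(\mathbf e_k-\mathbf e_1)$, where $c^{-2}=1/x''+1/y''$. At $\tau=\tau_\beta(4m)$,
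$$w=c^2m/S_{\tau k},\qquad1-w=c^2m/S_{\tau1}+o_p(1).$$

On $E_{k1}(x',y')$, either $S_{\tau k}<x'm$ or $S_{\tau1}\ge y'm$. Off $E_{k1}(x,y)$, either $S_{\tau1}<ym$ or $S_{\tau k}\ge xm$. Up to events of vanishing probability, $w$ therefore exceeds $c^2/x''$ by a fixed margin in the first situation. In the second, it falls below $c^2/x''$ by a fixed margin.

Thus some continuous $g$ with values in $[0,1]$ satisfies
$$\mathbb I_{E_{k1}(x',y')}\le g(w)\le\mathbb I_{E_{k1}(x,y)}$$
with probability tending to one. By Corollary 3.4, the two averaged expectations of $g(w)$ agree along every convergent subsequence. Their difference tends to zero, proving (7).

*Step 2: repeated overtaking.* Let $k_0,k_1,\dots$ alternate between 2 and 3. Put
$$\delta_i=240C_0\,2^{-i/4},\qquad\Sigma=\sum_{i\ge0}\delta_i,\qquad y_i=2-2^{-i}.$$
Let $\theta^{(0)}$ have coordinate $0$ at $k_0$, coordinate $-\delta_0$ at $k_1$ and at arm 1, and coordinate $-2\Sigma$ elsewhere. Define
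$$\theta^{(i+1)}=\theta^{(i)}-(\delta_i+\delta_{i+1})(\mathbf e_1+\mathbf e_{k_i}).$$
By induction, at $\theta^{(i)}$ arm $k_i$ leads $k_{i+1}$ by exactly $\delta_i$, and leads every other arm by at least $\delta_i$. The gap of arm 1 never exceeds $3\Sigma$.

Fix $J\ge2$, and take $\rho$ supported in $\{\|z\|_\infty\le\min(1,\delta_J/4)\}$. For $i\le J$, this perturbation leaves each lead at least $\delta_i/2$. Put
$$P_i=\limsup_m\bar{\mathbb P}_{\theta^{(i)}}(E_{k_i1}(2^i,y_i)).$$
Lemma A.2(a) gives $P_0\le18C_0/\delta_0$. Transitivity of the order of draws gives
$$E_{k_{i+1}1}(2^{i+1},y_{i+1})\subseteq E_{k_{i+1}k_i}(2^{i+1},2^{i-1})\cup E_{k_i1}(2^{i-1},y_{i+1}).$$
At $\theta^{(i+1)}$, bound the first event on the right by Lemma A.2(a) and the second by (7). This yields
$$P_{i+1}\le P_i+\frac{18C_0}{\delta_{i+1}2^{(i+1)/2}},\qquad\text{so}\qquad P_J\le\frac{18}{240}\sum_{i\ge0}2^{-i/4}<\frac12 .$$

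*Step 3: starvation.* The complement of $E_{k_J1}(2^J,y_J)$ is contained in $E_{1k_J}(2,2^J)$. Since arm 1 has gap at most $3\Sigma+2$ on the support of the average, Lemma A.2(b) gives
$$\tfrac12\le e^{(3\Sigma+3)^2}\big(6C_0\,2^{-J/2}\big)^{1/2}.$$
This is false for large $J$, because $\Sigma$ does not depend on $J$. ∎

## Appendix C. Proofs for Section 4

Here $C$ denotes constants depending only on $B$ and $d$.

### C.1 Regret bounds

*Within a pair.* Let $\Delta>0$ be the difference of the two means. Orient $G$ so that it has positive drift, and take $M$ from Lemma A.3.

After $s$ draws of the pair, let $L$ be the current level, with $L=0$ during initialization. The worse arm has at most $2^{L+1}+M^2+1$ observations. If $L\ge1$, the better arm has met its quota at level $L-1$. Hence
$$2^{L-2}\Delta-M\le G_{2^{L-1}}\le\sqrt s .$$
Let $\varrho(s)$ be $\Delta$ times the number of draws of the worse arm. Then
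$$\varrho(s)\le3+8\sqrt s+8M+\Delta\min(s,M^2)\le3+8\sqrt s+8M+\Delta M\sqrt s .$$
If $\Delta\ge s^{-1/2}$, Lemma A.3 gives $\mathbb E\varrho(s)^2\le Cs$. Otherwise $\varrho(s)\le\sqrt s$, and the same bound holds.

*Between blocks.* Let $\mu_b^*$ be the largest mean in block $b$, and $A_b(s)$ the total reward of its first $s$ draws. The process $A_b(s)-s\mu_b^*+\varrho_b(s)$ is a martingale with bounded conditional variances. Here $\varrho_b$ is nondecreasing, and is zero for singletons and tied pairs. Doob's inequality gives
$$\mathbb E\max_{j\le s}|A_b(j)-j\mu_b^*|^2\le Cs.\tag{8}$$
Apply (8) to $s\le y/\delta$ and then to successive dyadic intervals. For $y,\delta>0$, this gives
$$\mathbb P\{\exists s:\ |A_b(s)-s\mu_b^*|\ge y+s\delta\}\le C/(y\delta).\tag{9}$$

Suppose that a block with gap $\delta=\mu^*-\mu_b^*>0$ is selected at stage $t\le n$, after $s\ge1$ previous draws. One of two things must happen.

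- A fixed optimal block has index below $\mu^*-\delta/2$. By (9), this has probability at most $C/(\delta\sqrt t)$.
- We have $A_b(s)-s\mu_b^*\ge s\delta/2-f(n)$. For $s\ge4f(n)/\delta$, this has probability at most $C/(\delta\sqrt s)$ by (8).

Summing over $t$ and $s$, the expected number of draws of the block is at most
$$1+Cf(n)/\delta.\tag{10}$$
Adding the regret within blocks proves both regret bounds.

Every block is selected infinitely often. A block with finitely many draws would have index of order $f(t)$. By the strong law, a block with infinitely many draws has index $o(f(t))$, so it could not keep being selected. Within a pair, each level ends, so both arms are drawn infinitely often.

### C.2 Completion of the proof of Theorem 4.1

For $\beta=\mathbf e_k$, both parts of Lemma A.1 apply along subsequences on which $\sigma_k$ converges.

For a pair, the statistic at each look is the same as if the pair ran alone. We therefore take $d=2$ and $\beta=(1,-1)^\top$. It suffices to prove (1) along subsequences on which
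$$\sigma_k\to\bar\sigma_k,\qquad\sqrt m(\mu_1-\mu_2)\to\delta\in[-\infty,\infty],\qquad2^{\lceil\log_2m\rceil}/m\to c\in[1,2].$$

*Step 1: $|\delta|=\infty$.* Use the notation of C.1. Lemma A.3 gives $M=o_p(\sqrt m)$. At $\tau_\beta(mt)$, the worse arm has at least $\sigma_0^2mt$ observations. Thus $2^L\ge\sigma_0^2mt/4$ with probability tending to one.

The better arm has at least $\{(2^{L-2}\Delta-M)^+\}^2$ observations, so its count divided by $m$ tends to infinity in probability. By Lemma A.1(a), the worse arm's count divided by $m$ tends to its limiting variance times $t$. Lemma A.1(b) proves (1).

*Step 2: $|\delta|<\infty$, reduction to normal rewards.* The centered partial sums, scaled by $m$ in time and $\sqrt m$ in space, converge locally uniformly to $(\bar\sigma_1W_1,\bar\sigma_2W_2)$. Put
$$g(u)=\bar\sigma_1W_1(u)-\bar\sigma_2W_2(u)+\delta u .$$
The counts at the end of level $\lceil\log_2m\rceil+\ell$, divided by $m$, converge jointly with these partial sums to
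$$n_{1\ell}=\sup_{j\le\ell}\{c2^{j+1}+(g(c2^j)^+)^2\},\qquad n_{2\ell}=\sup_{j\le\ell}\{c2^{j+1}+(g(c2^j)^-)^2\},\qquad\ell\in\mathbb Z .$$
Indeed, these suprema are continuous under locally uniform convergence of $g$.

The rescaled path of the counts therefore converges to the staircase through the points $(n_{1\ell},n_{2\ell})$, with the first coordinate moving first. Along this staircase, $\bar\sigma_1^2/s_1+\bar\sigma_2^2/s_2$ decreases continuously and strictly from $\infty$ to $0$. By Lemma A.1(a), the rescaled counts at $\tau_\beta(mt)$ converge to the unique point at which it equals $1/t$.

It follows that the vector in (1) has a limit whose law depends only on $(c,\delta,\bar\sigma_1,\bar\sigma_2)$. We may identify that limit using normal rewards with the same means and variances.

*Step 3: normal rewards.* This step is the argument of Robbins and Siegmund (1974). For $n\ge2$, put
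$$Y_n=\beta^\top(\hat\mu_n-\mu)/V_n .$$
First fix a deterministic sequence of arms, and consider the difference of two of the first $n$ rewards. For every $n'\ge n$, its covariance with $Y_{n'}$ is $0$ if the rewards come from the same arm, and is $\pm1$ otherwise. It does not depend on $n'$. Hence $Y_{n+1}-Y_n$ is independent of all these differences. Since $Y_n$ is a function of them, the increment has variance $V_{n+1}^{-1}-V_n^{-1}$.

The event that the pair rule follows a given sequence of $n+1$ arms is also a function of those differences. Under the adaptive rule, $Y$ therefore has conditionally centered normal increments with predictable variances $V_{n+1}^{-1}-V_n^{-1}$. Inserting independent Brownian bridges gives $Y_n=\mathbb W(V_n^{-1})$ for a standard Brownian motion $\mathbb W$. Lemma A.1(a), Brownian scaling and continuity now prove (1). ∎

### C.3 Completion of the proof of Theorem 4.2

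Let arm 1 be optimal. Define $\lambda(t)>0$ and $s_k(t)$ by
$$\sum_k\frac1{\lambda(t)+\Delta_k}=\frac t{f(t)},\qquad s_k(t)=\frac{f(t)}{\lambda(t)+\Delta_k}.$$
Then $\lambda$ is decreasing, $\sum_ks_k(t)=t$, and
$$s_1(t)\ge t/d,\qquad s_k(t)\ge\tfrac12\min\{t/d,\ f(t)/\Delta_k\}.$$
Comparing the terms for arm 1 shows that, for $u,\eta>0$,
$$\sum_k\frac1{u+\Delta_k}\le(1+\eta)\frac t{f(t)}\quad\Longrightarrow\quad u\ge\frac{\lambda(t)}{1+d\eta}.\tag{11}$$
Together with $\sqrt c\,f(t)\le f(ct)\le cf(t)$ for $c\ge1$, this gives
$$\sqrt c\le s_k(ct)/s_k(t)\le c\{1+d(c-1)\}.\tag{12}$$

*Step 1: $S_{nk}/s_k(n)\to1$ in probability, uniformly over instances.* Fix small $\epsilon,\eta>0$ and let $n$ be large. By (10) and the trivial bound $S_{tk}\le t$,
$$\mathbb ES_{\lceil\epsilon n\rceil,k}\le C\sqrt\epsilon\,s_k(n).$$
Also $f(\epsilon n)/\sqrt n\to\infty$. By the inequalities of Markov and Kolmogorov, the following hold with probability at least $1-C\sqrt\epsilon-o(1)$:

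- $S_{\lceil\epsilon n\rceil,k}\le s_k(n)$ for every $k$;
- every centered partial sum of length at most $n$ has absolute value at most $\eta f(\epsilon n)$.

Work on this event. For $\epsilon n\le t\le n$, let $\mu^*+u_t$ be the largest index. Then $u_t>0$ and
$$S_{t-1,k}\ge\frac{(1-\eta)f(t)}{u_t+\Delta_k}\ \text{ for all }k,\qquad S_{t-1,k}\le\frac{(1+\eta)f(t)}{u_t+\Delta_k}\ \text{ for the selected }k.\tag{13}$$
Sum the first inequality over $k$ and apply (11) to get $u_t\ge(1-C\eta)\lambda(t)$. The selected arm therefore satisfies $S_{t-1,k}\le(1+C\eta)s_k(t)$. It follows that $S_{nk}\le(1+C\eta)s_k(n)$ for every $k$. As the counts sum to $n$, also $S_{n1}\ge(1-C\eta)s_1(n)$.

Let $t$ be the last stage up to $n$ at which arm 1 is selected. Then $t\ge n/(2d)\ge\epsilon n$, so the bound for a selected arm gives $s_1(t)\ge(1-C\eta)s_1(n)$. By (12), $t\ge(1-C\eta)n$.

The second inequality in (13) now gives $u_t\le(1+C\eta)\lambda(n)$. The first then gives $S_{nk}\ge(1-C\eta)s_k(n)$ for all $k$. Letting $\epsilon,\eta\to0$ proves Step 1.

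*Step 2: information time.* For large $x$, let $n(x)$ solve
$$\sum_{k\in\mathcal T}\beta_k^2\sigma_k^2/s_k(n(x))=1/x .$$
Since $s_k(n)\le n$, we have $n(x)\to\infty$ uniformly over instances. Fix $c>1$, and apply Step 1 at the integer parts of $n(x)/c$ and $cn(x)$. By (12), the monotonicity of $V_n$ and Lemma A.1(a), $\tau_\beta(x)$ lies between these stages with probability tending to one.

Letting $c\downarrow1$ and using (12) again gives $S_{\tau_\beta(x),k}/s_k(n(x))\to1$ in probability. Finally, pass to a subsequence on which every $s_k(n(mt_j))/m$ with $k\in\mathcal T$ converges in $(0,\infty]$. Lemma A.1(b) proves (1). ∎
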